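# Exactly Optimal Policies for Smoothed Finite-horizon MDPs: Quantum Speedups in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries are needed to find the *exactly* optimal policy of a time-dependent Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. The transitions are arbitrary, and the rewards are independent random variables with densities at most $\phi$. With success probability $0.9$:

1. In the exact dynamics setting, $\tilde O(S^{3/2}A^{1/2}H^{5/3}\phi^{1/2})$ quantum queries suffice, whereas the classical complexity is $\Theta(S^2AH)$. The exponent $5/3$ comes from the maximum overhang problem for stacks of blocks.
2. In the generative model setting, $\tilde O(SAH^{5/2}\phi)$ quantum queries suffice, whereas the classical complexity is $\tilde\Theta(S^2A^2H^5\phi^2)$. The speedup is quadratic in every parameter, including $S$.

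Both quantum bounds are optimal up to logarithmic factors when the state space is large. All lower bounds assume $\phi\ge4$ and $H\ge C_0$, for an absolute constant $C_0$. They also assume $S\ge C_0A\phi H^{4/3}$ in the first setting and $S\ge C_0H$ in the second.

## 1. Introduction

The number of states is usually the main obstacle to solving an MDP. Quantum algorithms have so far had little effect on it.

Luo et al. (2025) studied finite-horizon MDPs under two kinds of access. When transition probabilities can be looked up, their algorithm QVI-1 finds an optimal policy with $\tilde O(S^2\sqrt AH)$ queries. Their QVI-2 lowers $S^2$ to $S^{1.5}$, but only for $\epsilon$-optimal policies. When transitions can only be sampled, the best published bound for an $\epsilon$-optimal policy is $\tilde O(S\sqrt AH^{2.5}/\epsilon)$ (Doriguello, 2026). It is linear in $S$, like the classical bound of Li et al. (2020).

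In the worst case, exactness is expensive because two actions can be almost tied. Random perturbation of the rewards limits near-ties, but the smallest gap can still be of order $1/(SAH\phi)$. Running any of the approximate algorithms above at that accuracy costs at least $S^2$.

**Question.** *If the rewards are slightly random, can a quantum algorithm find the exactly optimal policy with the same dependence on $S$ as an approximate one?*

We show that it can, in both settings. Our contributions are the following.

- **Exact dynamics setting (Section 3).** We give the algorithm SQVI-1, built on a mean estimator that exploits the ordering of the states by value. We prove a classical lower bound and, for large $S$, a matching quantum lower bound.
- **Generative model setting (Section 4).** We give the algorithm SQVI-2, whose cost on any MDP with unique optimal actions is governed by the sum of the inverse gaps. For large $S$ we prove matching quantum and classical bounds.

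The smoothing model is the bounded-density version (Beier & Vöcking, 2006) of smoothed analysis (Spielman & Teng, 2004). Arunachalam et al. (2026) study smoothed quantum query complexity in general. Li et al. (2020) perturb rewards to separate Q-values in a classical analysis. Gap-dependent bounds are known for classical MDP algorithms (Zanette et al., 2019) and for quantum bandits (Wang et al., 2021). We know of no earlier smoothed quantum bound for MDPs. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

**MDP preliminaries.** Write $[H]=\{0,\dots,H-1\}$. An MDP has states $\mathcal S$, $A\ge2$ actions, rewards $r_h(s,a)\in[0,1]$ and transition rows $P_{h|s,a}\in\mathbb R^{\mathcal S}$. Its optimal values satisfy $V_H^*=0$, $Q_h^*(s,a)=r_h(s,a)+P_{h|s,a}^TV_{h+1}^*$ and $V_h^*(s)=\max_aQ^*_h(s,a)$. The *gap* of an action is
$$\Delta_h(s,a)=\Big|Q_h^*(s,a)-\max_{a'\ne a}Q_h^*(s,a')\Big|.$$

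**Definition 2.1 (Smooth MDP).** An MDP is *$\phi$-smooth* if its transitions are fixed arbitrarily and its $SAH$ rewards are then drawn independently from densities on $[0,1]$ bounded by $\phi$.

**Optimization goal.** Given $\phi$, output the optimal action $\pi^*(s,h)$ of the realized MDP at every $(s,h)$. The algorithm may fail with probability $\delta\le1/2$, taken over the rewards and its own randomness. We put $\psi=\phi/\delta$.

We count only queries, allow controlled and inverse oracles, and ignore rounding. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,\psi$ and in any accuracy or gap that appears.

**Lemma 2.2 (Gaps).** For a $\phi$-smooth MDP, both of the following hold with probability at least $1-\delta/2$.

(a) $\sum_{s,a,h}1/\Delta_h(s,a)=\tilde O(SAH\psi)$.

(b) For all $s,h$ and $x>0$, at most $\lambda(1+A\psi x)$ actions have $Q_h^*(s,a)\ge V_h^*(s)-x$. Here $\lambda=O(\log(SAH\psi))$ is explicit.

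**Quantum preliminaries.** We use four known subroutines. Each fails with probability at most $\zeta$, at a cost polylogarithmic in $1/\zeta$.

- **Fact 1** (Kothari & O'Donnell, 2023). With $\tilde O(n)$ calls to a unitary that samples a real random variable, one can estimate its mean within $\sigma/n$. The standard deviation $\sigma$ need not be known.
- **Fact 2** (van Apeldoorn et al., 2020). If such a variable $X$ has $\Pr[X\ge x]\ge p$, then $\tilde O(p^{-1/2})$ calls produce a possible value of $X$ that is at least $x$. The number $x$ need not be known.
- **Fact 3** (van Apeldoorn et al., 2024). The sum of $n$ nonnegative entries can be estimated to relative error $\gamma\in(0,1)$ with $\tilde O(\sqrt{n/\gamma})$ entry queries.
- **Fact 4** (Dürr et al., 2006; Hamoudi, 2022). The $k$ largest entries of a probability vector $p\in\mathbb R^S$ can be found with $\tilde O(\sqrt{Sk})$ entry queries. Afterwards, $p$ can be sampled coherently with $\tilde O(\sqrt{S/k})$ queries.

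Run coherently, such a subroutine is within $O(\sqrt\zeta)$ in operator norm of a unitary that never fails. We make polynomially many calls, nested to constant depth. Inverse-polynomial choices of $\zeta$ therefore change the output distribution by at most $\delta/2$, and we analyse the algorithms as if no subroutine failed. Each algorithm stops when it exhausts its stated budget.

**Backward induction with an exact policy.** On reaching step $h$, our algorithms know $\pi^*(\cdot,k)$ and a *rough* value vector $\hat V_k\in[0,H-k]^{\mathcal S}$ for every $k>h$, with $\hat V_H=0$. Define
$$p_{k,s}=P_{k|s,\pi^*(s,k)},\qquad g_k(s)=r_k(s,\pi^*(s,k))+p_{k,s}^T\hat V_{k+1}-\hat V_k(s).$$
Let $(s_k)$ be the trajectory that takes action $a$ at $(s,h)$ and then follows $\pi^*$. Telescoping gives
$$Q_h^*(s,a)=r_h(s,a)+P_{h|s,a}^T\hat V_{h+1}+\mathbb E\sum_{k=h+1}^{H-1}g_k(s_k).\tag{1}$$
Thus one Q-value can be refined without refining all later values. The next lemma does this by applying quantum multilevel Monte Carlo (An et al., 2021) to one random step of the trajectory.

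**Lemma 2.3 (Refinement).** Suppose that:

(a) the trajectory can be sampled coherently with $\tilde O(t)$ queries;

(b) there are numbers $b_k(s)\ge|g_k(s)|$, not necessarily known, such that for each $j\ge1$ one can estimate $g_k(s)$ within $2^{-j}b_k(s)$ with $\tilde O(2^jt)$ queries, coherently in $(k,s)$;

(c) known weights $\omega_k(s)>0$ and a known $\epsilon_0$ satisfy
$$\mathbb E\Big[\sum_k\omega_k(s_k)\cdot\sum_k \frac{b_k(s_k)^2}{\omega_k(s_k)}\Big]\le\epsilon_0^2.$$

Then the last term of (1) has absolute value at most $\epsilon_0$. It can be estimated within any $\eta>0$ with $\tilde O(t\epsilon_0/\eta)$ queries.

**Successive elimination** (Even-Dar et al., 2006). Start from a list of actions that contains $\pi^*(s,h)$. For $\eta=H,H/2,\dots$, estimate every remaining Q-value within $\eta$, and discard actions more than $2\eta$ below the best estimate. Stop when one action remains.

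The optimal action always survives, and a suboptimal action is discarded once $4\eta<\Delta_h(s,a)$. The optimal action has the smallest gap, so every action $a$ is evaluated only at accuracies $\eta\ge\Delta_h(s,a)/8$.

## 3. Exact Dynamics Setting

Here the classical oracle $O_{\mathcal M}$ maps $(s,a,h,s')$ to $(r_h(s,a),P_{h|s,a}(s'))$. The quantum oracle $O_{\mathcal{QM}}$ computes the same map in superposition.

| Goal | Classical | Previous quantum | Quantum, this work |
|---|---|---|---|
| Optimal $\pi^*$, $\phi$-smooth MDP | $\Theta(S^2AH)$ [Thm. 3.1] | $\tilde O(S^2\sqrt AH)$ [QVI-1] | $\tilde\Theta(S^{3/2}\sqrt{A\phi}\,H^{5/3})$ [Thms. 3.5, 3.6] |

*Table 1. Query complexities for $\delta=0.1$. The lower bounds hold for $\phi\ge4$, $H\ge C_0$ and $S\ge C_0A\phi H^{4/3}$.*

Smoothing does not help classical algorithms in this setting.

**Theorem 3.1 (Classical lower bound).** Let $\phi\ge4$ and $S,H\ge C_0$. A classical algorithm that finds $\pi^*$ with probability $0.9$ on every $\phi$-smooth MDP makes $\Omega(S^2AH)$ queries to $O_{\mathcal M}$.

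### 3.1. Speedup on $S$

Once $\hat V_{k+1}$ is known, the states can be sorted by value. Probability mass near a chosen centre is then cheap to find, because few entries have to be searched.

For $v\in[0,H]^{\mathcal S}$, let $\rho:\mathcal S\to[S]$ be a bijection that sorts $v$. Define
$$\Gamma(p,v)=\sum_{i,j}p_ip_j\,|v_i-v_j|\,|\rho_i-\rho_j|\le SH.$$

**Theorem 3.2 (Rank-sensitive mean estimation).** Let $v$ be known and let $p$ be given by an entry oracle. With $\tilde O(\sqrt S)$ queries one can compute a number $\Lambda\in[1,6\Gamma(p,v)+1]$ and a centre with the following property. For every $T\ge\sqrt{2S}$, a further $\tilde O(T)$ queries estimate $p^Tv$ within $\Lambda/T^2$.

The trivial bound on the sum of $\Gamma$ along a trajectory is $SH^2$. The next lemma improves it by adapting the spread argument of Paterson et al. (2009), who proved that $n$ stacked blocks overhang a table by $O(n^{1/3})$.

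**Lemma 3.3 (Overhang bound).** If $|g_k|\le1$ for all $k>h$, then for any law of $s_{h+1}$,
$$\mathbb E\sum_{k=h+1}^{H-1}\Gamma(p_{k,s_k},\hat V_{k+1})\le52\,SH^{4/3}\log_2(2H).$$

### 3.2. Speedup on $A$

Put $\epsilon_0=1/(2A\psi)$. Plain maximum searching at accuracy $\epsilon_0$ would cost a factor $A$. We instead alternate amplitude amplification with increasingly accurate tests, following Høyer et al. (2003) and Wang et al. (2021).

**Lemma 3.4 (Shortlist).** Assume the event of Lemma 2.2(b). Suppose that at $(s,h)$ the last term of (1) has absolute value at most $\epsilon_0$ for every action. Then $\tilde O(\sqrt{SAH\psi})$ queries produce a list of $\tilde O(1)$ actions that contains $\pi^*(s,h)$.

### 3.3. The algorithm SQVI-1

Let $t=\lceil c\,H^{2/3}\sqrt{SA\psi\log_2(2H)}\rceil$ for a large constant $c$. For $h=H-1,\dots,0$ and each state $s$:

1. Compute a shortlist by Lemma 3.4.
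2. Find $\pi^*(s,h)$ by successive elimination on the shortlist. Estimate the second term of (1) by Fact 3 and the third by Lemma 2.3.
3. Apply Theorem 3.2 to $(p_{h,s},\hat V_{h+1})$ with $T=t$, and clip the estimate to $[0,H-h-1]$. Add $r_h(s,\pi^*(s,h))$ to obtain $\hat V_h(s)$. Store the centre and $b_h(s)=\Lambda/t^2$.
4. Store the $\lceil t^2/S\rceil$ largest entries of $p_{h,s}$.

If $t>S$, replace steps 2–4 by reading the shortlisted rows in full, so that $\hat V=V^*$.

**Theorem 3.5 (Correctness and complexity of SQVI-1).** On every $\phi$-smooth MDP, SQVI-1 outputs $\pi^*$ with probability at least $1-\delta$. It makes $\tilde O\big(S^{3/2}H^{5/3}\sqrt{A\phi/\delta}\big)$ queries to $O_{\mathcal{QM}}$.

**Theorem 3.6 (Quantum lower bound).** Let $\phi\ge4$, $H\ge C_0$ and $S\ge C_0A\phi H^{4/3}$. A quantum algorithm that finds $\pi^*$ with probability $0.9$ on every $\phi$-smooth MDP makes $\Omega(S^{3/2}H^{5/3}\sqrt{A\phi})$ queries to $O_{\mathcal{QM}}$.

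For large $S$, taking $\phi=S/(C_0AH^{4/3})$ gives $\Omega(S^2H)$. So the speedup in $S$ is impossible for worst-case rewards.

## 4. Generative Model Setting

Here the rewards are known. A classical query samples from $P_{h|s,a}$. The quantum oracle $\mathcal G$ prepares $\sum_{s'}\sqrt{P_{h|s,a}(s')}\,|s'\rangle|w_{s'}\rangle$, controlled on $(s,a,h)$, with arbitrary auxiliary states $|w_{s'}\rangle$.

| Goal | Classical | Previous quantum | Quantum, this work |
|---|---|---|---|
| Optimal $\pi^*$, $\phi$-smooth MDP | $\tilde\Theta(S^2A^2H^5\phi^2)$ [Thm. 4.2] | $\tilde O(S^2A^{3/2}H^{7/2}\phi)$ | $\tilde\Theta(SAH^{5/2}\phi)$ [Thms. 4.1, 4.2] |

*Table 2. Sample complexities for $\delta=0.1$. The lower bounds hold for $\phi\ge4$, $H\ge C_0$ and $S\ge C_0H$. The previous bound is that of Doriguello (2026) at $\epsilon\asymp1/(SAH\phi)$.*

### 4.1. The algorithm SQVI-2

For $h=H-1,\dots,0$ and each state $s$:

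1. Find $\pi^*(s,h)$ by successive elimination on all actions. Estimate the second term of (1) by Fact 1 and the third by Lemma 2.3.
2. Estimate $p_{h,s}^T\hat V_{h+1}$ by Fact 1 with $n=H$, and clip the estimate to $[0,H-h-1]$. Add $r_h(s,\pi^*(s,h))$ to obtain $\hat V_h(s)$.

**Theorem 4.1 (Correctness and complexity of SQVI-2).** On any MDP with positive gaps, SQVI-2 outputs $\pi^*$ with probability at least $1-\delta$ using
$$\tilde O\Big(SH^2+H^{3/2}\sum_{s,a,h}\frac1{\Delta_h(s,a)}\Big)$$
queries to $\mathcal G$. On a $\phi$-smooth MDP, $\tilde O(SAH^{5/2}\phi/\delta)$ queries suffice.

### 4.2. Classical and quantum lower bounds

**Theorem 4.2.** Classically, $\tilde O(S^2A^2H^5\phi^2/\delta^2)$ samples suffice on every $\phi$-smooth MDP. Conversely, let $\phi\ge4$, $H\ge C_0$ and $S\ge C_0H$. Finding $\pi^*$ with probability $0.9$ on every $\phi$-smooth MDP requires $\Omega(SAH^{5/2}\phi)$ quantum queries, and $\Omega(S^2A^2H^5\phi^2)$ classical samples.

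## 5. Conclusion

Under smoothing, the exactly optimal policy has the same quantum exponent of $S$ as the known approximate algorithms. We do not compute $V_0^*$ exactly, and we make no claim about gate complexity. The optimal bounds outside the stated ranges of $S$ remain open.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.2.** Condition on all rewards after step $h$. The values $Q_h^*(s,a)$ are then independent over $a$, with densities at most $\phi$. Hence $\Pr[\Delta_h(s,a)\le x]\le2\phi x$.

Let $M=16SAH\psi$. With probability at least $1-\delta/8$, every inverse gap is at most $M$. Also $\mathbb E\min\{1/\Delta_h(s,a),M\}\le1+2\phi\ln M$. Markov's inequality at level $\delta/8$ gives (a).

For (b), cut $[0,H]$ into cells of length $1/(A\psi)$. For fixed $(s,h)$, the number of Q-values in a cell is a sum of independent indicators with total mean at most 1. It reaches $k$ with probability at most $1/k!$. By a union bound, with probability at least $1-\delta/4$ every cell holds at most $\lambda/2$ values. An interval of length $x$ meets at most $2+A\psi x$ cells. ∎

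**Proof of Lemma 2.3.** Cauchy–Schwarz and (c) give $\mathbb E\sum_kb_k(s_k)\le\epsilon_0$. This proves the first claim and lets us output 0 when $\eta\ge\epsilon_0$.

Otherwise put $L=\lceil\log_2(2\epsilon_0/\eta)\rceil$. Let $\hat g^{(j)}$ be the estimator in (b), with $\hat g^{(0)}=0$. Sample a trajectory, put $W=\sum_k\omega_k(s_k)$, and choose a step $\tau$ with probability $\omega_\tau(s_\tau)/W$. Define
$$\Xi_j=\frac{W}{\omega_\tau(s_\tau)}\big(\hat g^{(j)}_\tau(s_\tau)-\hat g^{(j-1)}_\tau(s_\tau)\big).$$

The sum $\sum_{j=1}^L\mathbb E\,\Xi_j$ telescopes to $\mathbb E\sum_k\hat g_k^{(L)}(s_k)$. This is within $2^{-L}\epsilon_0\le\eta/2$ of the target. The difference in parentheses has absolute value at most $3\cdot2^{-j}b_\tau(s_\tau)$, so (c) gives $\mathbb E\,\Xi_j^2\le9\cdot4^{-j}\epsilon_0^2$.

Fact 1 with $n_j=\lceil6L2^{-j}\epsilon_0/\eta\rceil$ estimates $\mathbb E\,\Xi_j$ within $\eta/(2L)$. The total cost is $\tilde O(\sum_jn_j2^jt)=\tilde O(t\epsilon_0/\eta)$. ∎

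We also need the total variance bound (compare Sidford et al., 2018) and its analogue for the spread. Along the trajectory, put
$$X_k=\hat V_k(s_k),\qquad M_k=\mathbb E[X_{k+1}\mid s_k],\qquad \sigma_k^2=\mathbb EX_{k+1}^2-\mathbb EM_k^2.$$
Let $\Phi(X)=\mathbb E|X-\tilde X|$, where $\tilde X$ is an independent copy of $X$. Put $\Phi_k=\Phi(X_{k+1})-\Phi(M_k)$.

**Lemma A.1.** If $|g_k|\le1$ for all $k>h$, then $\sum_{k>h}\sigma_k^2\le4H^2$ and $\sum_{k>h}\Phi_k\le4H$.

*Proof.* We have $|X_k-M_k|\le2$, and both variables lie in $[0,H]$. So $\mathbb EX_k^2-\mathbb EM_k^2\le4H$ and $\Phi(X_k)-\Phi(M_k)\le4$. Sum over $k$, telescope, and use $X_H=0$. ∎

## Appendix B. Upper Bounds

**Proof of Theorem 3.2.** For a centre $z\in\mathcal S$, consider the $O(\log S)$ shells
$$\{i:\ 2^j\le\pm(\rho_i-\rho_z)<2^{j+1}\}.$$
Let $W_{j,\pm}$ be the sum of $p_i|v_i-v_z|$ over a shell. Then $p^Tv=v_z+\sum_j(W_{j,+}-W_{j,-})$.

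A shell has at most $2^j$ elements. By Fact 3, $\tilde O(T)$ queries estimate its sum to relative error $2^j/T^2\le1/2$. The total error is at most $C(z)/T^2$, where
$$C(z)=\sum_{j,\pm}2^jW_{j,\pm}\le\sum_ip_i|v_i-v_z||\rho_i-\rho_z|.$$

If $z\sim p$, then $\mathbb EC(z)\le\Gamma$. Draw logarithmically many centres by Fact 4 with $k=1$. With high probability one of them has $C(z)\le2\Gamma$. Estimate each $C(z)$ to relative error $1/2$ by Fact 3, and keep the centre with the smallest estimate $\hat C$. Then $C(z)\le2\hat C\le6\Gamma$. Take $\Lambda=2\hat C+1$. ∎

**Proof of Lemma 3.3.** Define
$$\ell_k(x)=\mathbb E|X_{k+1}-x|-\mathbb E|M_k-x|.$$
This function is nonnegative and piecewise linear, and it vanishes outside $[0,H]$. Moreover $\int\ell_k=\sigma_k^2$ and $\ell_k'=2(F_{X_{k+1}}-F_{M_k})$ almost everywhere, where $F$ denotes a distribution function.

*Step 1: bounding $\sum_k\|\ell_k\|_\infty$.* Expanding the definitions and integrating by parts give, respectively,
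$$\Phi_k=\mathbb E\ell_k(M_k)+\mathbb E\ell_k(X_{k+1}),\qquad \mathbb E\ell_k(M_k)-\mathbb E\ell_k(X_{k+1})=\tfrac12\int\ell_k'^2 .$$
Hence $\int\ell_k'^2\le2\Phi_k$. By Cauchy–Schwarz,
$$2\|\ell_k\|_\infty^{3/2}\le\int\big|(\ell_k^{3/2})'\big|\le\tfrac32\Big(\int\ell_k\Big)^{1/2}\Big(\int\ell_k'^2\Big)^{1/2}.$$
Thus $\|\ell_k\|_\infty^3\le\frac98\sigma_k^2\Phi_k$. Hölder's inequality and Lemma A.1 give
$$\sum_k\|\ell_k\|_\infty\le\big(\tfrac98\cdot4H^2\cdot4H\cdot H\big)^{1/3}\le3H^{4/3}.$$

*Step 2: bounding $\Gamma$ by $\ell_k$.* Given $s_k$, let $Y,Y'$ be independent copies of $X_{k+1}$. Let $I$ be the closed interval between them, and let $f(x)$ be the distance from $x$ to the complement of $I$. Then
$$\mathbb E[f(x)\mid s_k]\le2\min\{\mathbb E[(Y-x)_+\mid s_k],\ \mathbb E[(x-Y)_+\mid s_k]\}=\mathbb E[|Y-x|\mid s_k]-|M_k-x|.$$
So $\mathbb Ef(x)\le\ell_k(x)$.

Suppose that $x\in I$ and $2^{j+2}\le|I|<2^{j+3}$. Moving from $x$ by $2^j$ towards the farther endpoint reaches a point where $f\ge2^j>|I|/8$. Therefore
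$$|I|\,\mathbf 1\{x\in I\}\le4+8\sum_{0\le j\le\log_2H}\big(f(x+2^j)+f(x-2^j)\big).$$

The rank difference of the two sampled states is at most the number of states $s'$ with $\hat V_{k+1}(s')\in I$. Summing the last inequality over the $S$ points $x=\hat V_{k+1}(s')$ gives
$$\mathbb E\,\Gamma(p_{k,s_k},\hat V_{k+1})\le S\big(4+16\log_2(2H)\|\ell_k\|_\infty\big).$$
Now sum over $k$ and apply Step 1. ∎

**Proof of Lemma 3.4.** Let $a^*=\pi^*(s,h)$, $J=\lceil\log_9A\rceil$, $\eta_j=9^{-j}/\psi$ and $\kappa=\sqrt{SH\psi}$.

For $j<J$ we have $\eta_j\ge2\epsilon_0$. So (1) and Fact 3 give an estimator $\mathsf{Est}_j(a)$ of $Q_h^*(s,a)$ with error at most $\eta_j$ and cost $\tilde O(3^j\kappa)$. By Lemma 2.2(b), at most $5\lambda A9^{-j}$ actions are within $4\eta_j$ of optimal.

Put $\alpha=1/(20\lambda AJ)$. We build unitaries $U_0,\dots,U_J$ that output an action together with a flag, "alive" or "dead". They satisfy two conditions:

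- each action is output alive with probability at most $9^j\alpha$;
- $a^*$ is output alive with probability at least $9^j\alpha(1-\frac1{3J})^{2j}\ge9^j\alpha/3$.

The unitary $U_0$ outputs a uniform action, alive with probability $A\alpha$.

Given $U_j$, apply Fact 2 to $U_j$ followed by $\mathsf{Est}_j$, scoring dead outcomes below all others. With $\tilde O(3^{-j}\alpha^{-1/2})$ calls we obtain a classical number $\theta_j$ with $|\theta_j-V_h^*(s)|\le\eta_j$.

Let $U_j'$ run $U_j$ and then $\mathsf{Est}_j$, and declare the action dead if its estimate is below $\theta_j-2\eta_j$. This test never kills $a^*$, and every survivor is within $4\eta_j$ of optimal. The total probability $q$ of being alive is therefore at most $5\lambda A\alpha=1/(4J)$.

Let $U_{j+1}$ be one round of amplitude amplification of $U_j'$. It multiplies all alive amplitudes by $3-4q\in[3-1/J,\,3]$, so both conditions persist.

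The cost of $U_j$ satisfies $c_{j+1}=3c_j+\tilde O(3^j\kappa)$, which gives $c_j=\tilde O(3^j\kappa)$. Hence each $\theta_j$, and each use of $U_J$, costs $\tilde O(\sqrt A\,\kappa)$. Finally, $U_J$ outputs $a^*$ with probability at least $1/(60\lambda J)$. Measure it $\tilde O(1)$ times and list the results. ∎

**Proof of Theorem 3.5.** Assume the events of Lemma 2.2. If $t>S$, the last term of (1) vanishes and each pair $(s,h)$ costs $\tilde O(t)$. So assume $t\le S$, and suppose that all steps after $h$ are complete.

We verify the hypotheses of Lemma 2.3.

- *Hypothesis (a).* By Fact 4 and step 4, a trajectory costs $\tilde O(\sqrt S+HS/t)$. This is $\tilde O(t)$, because $t^2\ge7SH$.
- *Hypothesis (b).* Use Theorem 3.2 with $T=2^jt$. Note also that $|g_k|\le b_k\le(6SH+1)/t^2\le1$.
- *Hypothesis (c).* Take $\omega=b$. By Lemma 3.3, from any starting state and any step after $h$, the expected sum of the $b_k(s_k)$ is at most $313\,SH^{4/3}\log_2(2H)/t^2$. For large $c$ this is at most $\epsilon_0/2$. The Markov property then gives
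$$\mathbb E\Big(\sum_kb_k(s_k)\Big)^2\le2\,\mathbb E\sum_kb_k(s_k)\sum_{k'\ge k}b_{k'}(s_{k'})\le\epsilon_0^2.$$

Lemmas 2.3 and 3.4 therefore apply, and step 2 returns $\pi^*(s,h)$.

Steps 1, 3 and 4 cost $\tilde O(t)$. Since $SH\le t^2\epsilon_0$, one Q-value at accuracy $\eta$ costs
$$\tilde O\big(\sqrt{SH/\eta}+t\epsilon_0/\eta\big)=\tilde O(t+t\epsilon_0/\eta).$$
Each shortlist has $\tilde O(1)$ actions. By Lemma 2.2(a), the total cost is
$$\tilde O\Big(SHt+t\epsilon_0\sum_{s,a,h}1/\Delta_h(s,a)\Big)=\tilde O(SHt).\qquad∎$$

**Proof of Theorem 4.1.** Let $\sigma_k(s)$ be the standard deviation of $\hat V_{k+1}$ under $p_{k,s}$. Step 2 gives $|g_k(s)|\le b_k(s):=\sigma_k(s)/H\le1$.

Apply Lemma 2.3 with $t=H$ and $\omega\equiv1$. Hypothesis (a) is immediate, and (b) is Fact 1. By Lemma A.1, the left side of (c) is at most $H\cdot4H^2/H^2$, so we may take $\epsilon_0=2\sqrt H$.

One Q-value at accuracy $\eta\le H$ thus costs $\tilde O(H^{3/2}/\eta)$. Successive elimination spends $\tilde O(H^{3/2}/\Delta_h(s,a))$ on each action, and step 2 costs $\tilde O(SH^2)$ in total. Lemma 2.2(a) gives the smoothed bound. ∎

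**Proof of the upper bound in Theorem 4.2.** Work backwards with successive elimination, estimating each Q-value from $\tilde O(H^2/\eta^2)$ rollouts of the already known part of $\pi^*$. The cost is $\tilde O(H^3\sum\Delta^{-2})\le\tilde O(H^3(\sum\Delta^{-1})^2)$. Apply Lemma 2.2(a). ∎

## Appendix C. Lower Bounds

Put $w=1/\phi\le1/4$ and $m=\lfloor H/3\rfloor$. Each reward is a base reward in $[0,1/2]$ plus independent noise, uniform on $[0,w]$. The algorithm is given all rewards for free.

States are grouped into *blocks*, and "moving to a block" means moving to a uniformly random state of it. Unless stated otherwise, a block moves to itself and has base reward 0. There are disjoint sets $Z,E,F$ of $n$ states each, with $S/16\le n\le S/8$.

Spare states move to a uniformly random state of $\mathcal S$. Every state is then reachable at every step, so the bounds also hold if we only require $V_0^\pi=V_0^*$.

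### C.1. Proof of Theorem 3.1

We use a hidden-entry argument of the kind in Chen & Wang (2017). Give $E$ base reward $1/2$ at every step. At steps $h\le m$, every state of $E$ then has value more than 1 above every state of $F$.

In the input $x$, each of the $nAm$ rows of $Z$ with $h<m$ is a point mass at an independent uniform state of $F$. Obtain $y$ by choosing one such row $(s,a,h)$ uniformly and redirecting it to a uniform state of $E$.

On $y$, the algorithm outputs $a$ at $(s,h)$ with probability at least $0.9$. On $x$, it does so with probability $1/A\le1/2$. Couple the two runs using the same rewards and coins. With probability at least $0.4$, the run on $x$ must query one of the two changed entries.

With $T$ queries, it hits the new entry with probability at most $T/(n^2Am)$. It also finds at most $4T/n$ point masses in expectation. Indeed, at most $2T/n$ rows receive more than $n/2$ queries, and each of the first $n/2$ queries to a row discovers its point mass with probability at most $2/n$. Hence $0.4\le5T/(n^2Am)$. ∎

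### C.2. The optimal policy detects small changes of value

At steps $h<m$, the first $\lfloor A/2\rfloor$ actions of each state in $Z$ move to $E$, and the others move to $F$. Everywhere else, all actions of a state share their transitions and base reward. The set $E$ moves to itself before step $m$, and base rewards are paid only in the last $m$ steps.

An *environment* $x$ specifies the transitions from step $m$ onwards. Trajectories from $E$ and $F$ never enter $Z$.

Let $\nu^x_k$ be the law of the state at step $k$ when starting uniformly in $E$, minus the corresponding law when starting uniformly in $F$. Write $\nu^x=(\nu_k^x)_k$. Let $\bar u(x)$ be the difference of the expected total base rewards of these two trajectories.

**Lemma C.1.** There are absolute constants $c_1,C_1>0$ with the following property. Put $d=|\bar u(x)-\bar u(y)|$ and suppose that

(i) $|\bar u(x)|,|\bar u(y)|\le w/(8A)$;

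(ii) $\|\nu^x\|_2,\|\nu^y\|_2\le c_1$;

(iii) $d\ge C_1w/(SAH)$ and $\|\nu^x-\nu^y\|_2\le c_1d$.

If an algorithm succeeds with probability $0.9$ on both $x$ and $y$, then the total variation distance between its two output distributions, averaged over the rewards, is at least $0.6$.

*Proof.* Let $\xi_k(s)$ be the largest of the $A$ noise terms at $(s,k)$, minus its mean. Its variance is at most $w^2/A^2$. At step $h<m$, the advantage of moving to $E$ rather than $F$ is
$$u_h(x)=\bar u(x)+\sum_{k>h}\sum_s\nu_k^x(s)\xi_k(s).$$
For small $c_1$, Kolmogorov's maximal inequality shows that, with probability at least $0.9$, all $h<m$ satisfy
$$|u_h(x)|,\ |u_h(y)|\le w/(4A),\qquad |u_h(x)-u_h(y)|\ge d/2.$$
Condition on rewards outside $Z$ for which this holds.

At $(s,h)\in Z\times[m]$, let $\chi$ be the best reward of an $F$-action minus the best reward of an $E$-action. The optimal action moves to $E$ exactly when $\chi<u_h$.

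Each of these two maxima is over $k\in[A/3,A]$ uniform variables. Its distance $z$ from $w$ has density $\frac kw(1-z/w)^{k-1}$, which is at least $A/(6w)$ on $[0,w/(2A)]$. So $\chi$ has density at least $A/(144w)$ on $[-w/(4A),w/(4A)]$.

Consequently $\chi$ falls between $u_h(x)$ and $u_h(y)$ with probability at least $C_1/(288SH)$. There are $nm=\Omega(SH)$ independent trials. For large $C_1$, the two optimal policies therefore differ with probability at least $0.8$ overall.

The event "the output is optimal for $x$" has probability at least $0.9$ under $x$ and at most $0.3$ under $y$. ∎

### C.3. Proof of the lower bounds in Theorem 4.2

Add a block $G$ of $n$ states. At steps $m\le h<2m$, the block $E$ moves to $G$ with probability $q$ and to itself otherwise. In the last $m$ steps, $G$ has base reward $1/2$, and $F$ has base reward $\frac12(1-(1-1/m)^m)$.

Let $q=1/m$ in $x$ and $q=(1+\gamma)/m$ in $y$. Here $\gamma=C_2w/(SAH^2)$ for a large constant $C_2$. Then $\bar u(x)=0$ and $\bar u(y)=\Theta(\gamma H)$. Moreover,
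$$\|\nu^x\|_2^2,\ \|\nu^y\|_2^2\le2H/n,\qquad\|\nu^x-\nu^y\|_2\le2\gamma\sqrt H.$$
The second bound holds because the trajectories can be coupled to differ with probability at most $\gamma$. So Lemma C.1 applies when $C_0$ is large.

Take trivial auxiliary states. We may choose $\mathcal G_y$ to be $\mathcal G_x$ followed by a controlled rotation through an angle $O(\gamma/\sqrt H)$, in the plane spanned by the uniform superpositions over $E$ and $G$. After $T$ queries, the final states are within $O(T\gamma/\sqrt H)$. Hence $T=\Omega(\sqrt H/\gamma)=\Omega(SAH^{5/2}\phi)$.

A classical sample contributes Kullback–Leibler divergence $O(\gamma^2/H)$. The chain rule and Pinsker's inequality give $T=\Omega(H/\gamma^2)=\Omega(S^2A^2H^5\phi^2)$. ∎

### C.4. Proof of Theorem 3.6

**The environments.** We simulate a random walk on a cycle, moving one position at a time so that every move can use $\Theta(S)$ states.

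Let $D=\Theta(H^{1/3})$ be the largest multiple of 8 with $2D^3\le m$, and take $n$ divisible by $D$. Put
$$K=\lfloor c_2A\phi HD\rfloor,\qquad N=\lfloor c_3SH\rfloor.$$
We choose $c_2$ small, then $c_3$ small, then $C_0$ large. The hypothesis on $S$ ensures that $K+1\le n/2$.

Use blocks $B,B^+,B^-$ of size $n$, and blocks $Y_i$ of size $2n/D$ for $i\in\mathbb Z_D$. Let $E$ be the union of the $Y_i$ with $i$ even.

Starting at step $m$, run rounds $k=0,\dots,D^2-1$. Round $k$ serves the positions $i\equiv k\pmod2$ one at a time, in three steps each:

1. $Y_i$ moves to $B$.
2. Each state of $B$ moves uniformly over its own $2K$-element subset of $B^+\cup B^-$. This subset may depend on the step.
3. $B^\pm$ moves to $Y_{i\pm1}$.

The rounds take $\frac32D^3\le m$ steps. In the last $m$ steps, $Y_i$ has base reward $(1+\sin(2\pi i/D))/4$, and $F$ has base reward $1/4$.

A row in the second step is *balanced* if it has $K$ states in each of $B^+$ and $B^-$. It is *tilted* if it has $K+1$ states in $B^+$ and $K-1$ in $B^-$.

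At least $nD^3/8=\Omega(SH)$ rows serve positions with $|i|\le D/8$. Declare $N$ of them *variable*, and fix all other rows to be balanced. Let $\mathcal X$ be the set of environments in which every variable row is balanced or tilted.

Call $x,y\in\mathcal X$ *neighbours* if one arises from the other by replacing one state of $B^-$ with one state of $B^+$ in a single row.

**Neighbours satisfy Lemma C.1.** First suppose that all rows are balanced. The walk is then uniform on a parity class at the start of each round, so $\bar u=0$. With $k$ rounds left, the expected base payoffs from positions $i+1$ and $i-1$ differ by
$$\tfrac m2\cos^k(2\pi/D)\,\cos(2\pi i/D)\,\sin(2\pi/D).$$
For $k\le D^2$ and $|i|\le D/8$, this is $\Theta(H/D)$.

Tilting rows multiplies the probability of each path of positions by a factor between $(1-1/K)^{D^2}$ and $(1+1/K)^{D^2}$. This factor is $1\pm O(D^{-2})$. So in every $x\in\mathcal X$, the payoff difference is still $\Theta(H/D)$, and each row of $B$ in a second step is visited with probability $\Theta(1/(Dn))$.

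Passing to a neighbour therefore redirects probability mass $\beta=\Theta(1/(DnK))$. It follows that
$$d=\Theta(\beta H/D)=\Theta\Big(\frac{w}{c_2SAH}\Big),\qquad\|\nu^x-\nu^y\|_2\le2\beta\sqrt H.$$
Since $H/D=\Theta(H^{2/3})$, condition (iii) holds.

Every environment is at most $N$ moves from a fully balanced one, which gives (i).

At each step, states of $B^\pm$ have probability $O(1/(DK))$, and all other states have probability $O(1/S)$. Thus $\|\nu^x\|_2^2=O(H/S+H/(DK))$, which gives (ii).

**The adversary argument** (Ambainis, 2002). Fix the rewards, and let $\Psi_x$ be the purified state of the algorithm on input $x$. Let $\Pi_e$ project onto queries to the entry $e$, where entries that differ only in the action are identified. One query changes $\langle\Psi_x|\Psi_y\rangle$ by at most
$$2\sum_{e:\,x_e\ne y_e}\|\Pi_e\Psi_x\|\,\|\Pi_e\Psi_y\|.$$

Every $x$ has at least $NKn/2$ neighbours. At most $n$ of them differ from $x$ at a given nonzero entry of $x$. At most $K+1$ of them differ from $x$ at a given zero entry.

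Wherever two neighbours differ, exactly one has a nonzero entry. Apply $2ab\le\theta a^2+b^2/\theta$ with $\theta=\sqrt{(K+1)/n}$, letting $a$ belong to that input. Summed over all neighbouring pairs, the change caused by one query is at most $|\mathcal X|\sqrt{n(K+1)}$.

There are at least $|\mathcal X|NKn/4$ such pairs, and each starts with overlap 1. By Lemma C.1 and the concavity of $\sqrt{1-z^2}$, each ends with absolute overlap at most $0.8$ on average over the rewards. Therefore
$$T=\Omega\big(N\sqrt{nK}\big)=\Omega\big(S^{3/2}H^{5/3}\sqrt{A\phi}\big).\qquad∎$$
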